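# Learning Directed Acyclic Graphs with Dependent Random Effects from One Observation per Subject

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mixed-effects structural equation model (mSEM) of Li et al. gives each subject its own edge strengths on a common directed acyclic graph (DAG). Its random effects are assumed normal and independent. An unrecorded covariate that modifies two edges violates independence and can destroy the Markov property. We ask whether the DAG can be identified when the edge strengths have an arbitrary joint distribution. Throughout, the errors are independent of one another and of the edge strengths.

For models with normal errors, we prove that one observation per subject, without covariates, is compatible with exactly the same DAGs as unlimited observations per subject. If the strengths have a density on their affine hull, as every multivariate normal law does, the DAG is identifiable if and only if no edge of its transitive reduction has constant strength. The law of the direct effects on each node and the law of the total effects of each node are then identified too. The joint law of all strengths generally is not.

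For unknown errors with well-behaved densities and finite moments, the DAG is identifiable when the total effect of every ancestor is unbounded. Lastly, for normal errors, bounded in-degree, bounded moments and conditionally non-degenerate edges, a polynomial-time algorithm recovers a DAG on $p$ nodes from $O(\log p)$ subjects.

**Keywords:** Graphical models, Causal structure discovery, Correlated random effects, Heterogeneity, Identifiability

## 1 INTRODUCTION

A linear structural equation model expresses each of the variables $M=(M_1,\dots,M_p)^\top$ as a weighted sum of its parents in a DAG plus an error [1]. Observational data determine the DAG when the errors are non-normal [2] or have equal variances [3]. These results take the weights to be the same in all subjects. To describe biological networks that vary between individuals, Li et al. [4] introduced the mSEM

$$M_j=\sum_{k\in \mathrm{pa}(j)}(\beta_{jk}^\top X+\gamma_{jk})M_k+\varepsilon_j,\qquad j=1,\dots,p,\tag{1}$$

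where $X$ contains observed covariates and the random effects $\gamma_{jk}$ stand for unobserved modifiers. They write the likelihood in terms of $G=\mathrm{Cov}(\gamma)$, but take $\gamma$ to be normal and $G$ to be diagonal.

This restriction is hard to reconcile with the interpretation of $\gamma$. In the Huntington's disease application of [4], age and genetic risk each modify many edges. Had either gone unrecorded, it would have produced non-normal random effects correlated across the network. Each subject contributes only $p$ numbers, while its network may have of order $p^2$ strengths, so the joint law of the strengths cannot generally be recovered. It is therefore unclear whether the DAG can be.

Existing theory does not settle this question. The closest result is that of Thompson, Wand and Baladandayuthapani [5], who prove identifiability for independent normal random effects and unit error variances. Results for heteroscedastic noise [6, 7] assume that $M$ is Markov to the DAG, and those of [8] assume mean-independent disturbances. Both properties can fail under dependent effects. Other work on varying mechanisms uses labelled environments [9, 10], repeated observations of each subject [11], or a finite mixture whose components can be separated [12]. Dependent random coefficients have been studied in two-equation econometric systems [13, 14], where the structure and the instruments are given.

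In this article we remove the distributional restrictions on the edge strengths. For normal errors with unknown, unequal variances, we characterize all DAGs compatible with the data. The characterization gives a precise form to a suggestion in [4], that random effects act as perturbations of the system: for identifying the DAG, nothing is lost by seeing each perturbation only once. We then treat unknown error distributions, give a high-dimensional estimator, and examine how much of the dependence itself can be learned.

## 2 METHODOLOGY

We omit the subject index and consider

$$M=\Theta M+\varepsilon,\tag{2}$$

where $\Theta$ is a random matrix with rows $\Theta_j$. Its graph $A$ contains the edge $k\to j$ when $P(\Theta_{jk}\ne0)>0$. We call (2) a *general mSEM* if the following hold.

- **(A1)** $A$ is acyclic.
- **(A2)** The errors are mutually independent and independent of $(X,\Theta)$.
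- **(A3)** Each $\varepsilon_j$ has a bounded, continuous, positive density $f_j$, whose characteristic function $\varphi_j$ has unbounded support.

The joint law of $(X,\Theta)$ is otherwise unrestricted, and no moments are assumed. Normal, Laplace, logistic and Student errors satisfy (A3). Two models are *equivalent* if they give $M$ the same law, so the covariates are treated as unrecorded. The entry $T_{jk}$ of $T=(I-\Theta)^{-1}$ is the subject's total effect of node $k$ on node $j$.

A *normal-error mSEM* is a general mSEM with $\varepsilon\sim N(0,E)$, where $E=\mathrm{diag}(\tau_1,\dots,\tau_p)$. Given $\Theta$, the vector $M$ is then normal with covariance $\Sigma=TET^\top$.

Since $\det(I-\Theta)=1$, the density of $M$ is

$$f(m)=\mathbb E\prod_{j=1}^p f_j(m_j-\Theta_jm).\tag{3}$$

Let $\phi_C$ denote the $N(0,C)$ density. If the errors are normal and $\Theta$ is normal with mean $B$ and any covariance $G$, then (3) is the density of $\varepsilon+(\Theta-B)m$ evaluated at $(I-B)m$. Hence

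$$f(m)=\phi_{E+K(m)}\{(I-B)m\},\qquad K(m)_{jj'}=\sum_{k,k'}G_{jk,j'k'}\,m_km_{k'},\tag{4}$$

where entries of $G$ involving an absent edge are zero. For diagonal $G$ this is the likelihood of [4].

### 2.1 Conditioning at the Origin

An *ordering* of a DAG lists parents before children. A *root* is a node without parents. A set of nodes is *ancestral* if it contains the parents of all its members.

Under dependent effects, observing some nodes usually changes the distribution of the strengths elsewhere. Observing an ancestral set at the value zero does not, because every subject has the same density there.

**LEMMA 1.** *In a general mSEM, the density (3) is continuous. If $S$ is ancestral, then $M_S$ follows the mSEM restricted to $S$. Moreover, $f(0,m_{S^c})$ is proportional to the density of the mSEM obtained by deleting $S$, with the joint law of the remaining strengths unchanged. With normal errors, $\det\Sigma_S\ge\prod_{k\in S}\tau_k$ for every set $S$.*

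In particular, deleting a set that is ancestral in two equivalent models leaves them equivalent. The device of setting a root to zero appears in [5], for independent effects.

### 2.2 Algorithm for Estimating the DAG

Suppose the errors are normal. Setting the parents of $j$ to zero leaves $M_j=\varepsilon_j$. If a parent is omitted, $M_j$ is instead a scale mixture of normals, which has excess kurtosis unless the scale is constant. For a bandwidth $h>0$, define

$$\mu_r(j,S)=h^{-|S|}\,\mathbb E\big[M_j^r e^{-\|M_S\|^2/(2h^2)}\big],\qquad \Delta(j,S)=\mu_0\mu_4/3-\mu_2^2 .$$

We estimate each $\mu_r$ by the median of the sample means over $b$ disjoint blocks of $\lfloor n/b\rfloor$ subjects [15]. Substitution gives $\widehat\Delta$. The search follows the top-down scheme used for equal error variances in [16].

**Algorithm 1.** *Input: an in-degree bound $d$ and tuning parameters $h,b,\delta$.*

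1. Set $V=\emptyset$.
2. Consider the pairs $(j,S)$ with $j\notin V$, $S\subseteq V$, $|S|\le d$ and $\widehat\Delta(j,S)\le\delta/2$. Choose one with the smallest $|S|$, or report failure if there is none.
3. Declare $S$ to be the parents of $j$, and add $j$ to $V$. Return to step 2 until $V$ contains all nodes.

### 2.3 Theoretical Results

All proofs are in the Supplementary Material. We first describe what is determined once an ordering is known.

**THEOREM 1.** *Suppose two equivalent general mSEMs have a common ordering. Then they have the same graph and the same error distributions. Each row of $\Theta$ has the same law in both models, and so does each column of $T$.*

We next determine the possible orderings. For a normal-error mSEM and any permutation $\pi=(j_1,\dots,j_p)$, define the subject's residual variances

$$v_r^\pi=\mathrm{Var}(M_{j_r}\mid M_{j_1},\dots,M_{j_{r-1}},\Theta).$$

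These are functions of $\Theta$ alone.

**THEOREM 2.** *For a normal-error mSEM and a permutation $\pi$, the following are equivalent.*

*(a) Some equivalent normal-error mSEM has ordering $\pi$.*

*(b) Each $v_r^\pi$ is almost surely constant.*

*(c) Some normal-error mSEM with ordering $\pi$ has strengths $\Theta'$ that are a function of $\Theta$, and satisfies $\Sigma'=\Sigma$ almost surely.*

The model in (c) reproduces the distribution of each individual subject. Neither covariates nor repeated independent observations of each subject can exclude it. By Theorem 1, it has the same graph as any model in (a). Thus, among normal-error models, one observation per subject excludes every DAG that unlimited observations would exclude.

Call an edge $k\to j$ *basic* if there is no other directed path from $k$ to $j$. The basic edges form the transitive reduction of $A$. A random variable is *unbounded* if no constant bounds its absolute value almost surely.

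Call $\Theta$ *regular* if it has a Lebesgue density on the smallest affine subspace $\mathcal L$ containing its support. Every normal law is regular, even with singular covariance. So is every affine function of latent factors that have a joint density.

**THEOREM 3.** *Consider a normal-error mSEM with graph $A$.*

*(i) If every basic edge has unbounded strength, then every equivalent normal-error mSEM has graph $A$.*

*(ii) Suppose $\Theta$ is regular. Fix $\theta_0\in\mathcal L$, and let $H$ be the graph containing $k\to j$ exactly when $\{(I-\theta_0)^{-1}\Theta\}_{jk}$ is not almost surely constant. The permutations in Theorem 2 are exactly the orderings of $H$. Every equivalent normal-error mSEM has graph $A$ if and only if no basic edge has constant strength.*

*(iii) Suppose $\Theta$ is regular and no basic edge has constant strength. Then $A$ remains the only possible graph when (A1) is weakened, for the competing normal-error model, to almost sure acyclicity of $\Theta'$.*

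Part (ii) requires neither faithfulness nor generic parameters. Part (iii) shows that a population with no common causal ordering cannot imitate such a model.

Normality of the errors can be dropped under a stronger heterogeneity condition.

**THEOREM 4.** *Consider a general mSEM whose errors have finite moments of all orders. Suppose $T_{jk}$ is unbounded whenever $k\ne j$ is an ancestor of $j$. Then every equivalent general mSEM shares an ordering with it, and all conclusions of Theorem 1 hold.*

The condition on $T$ holds whenever the vector of edge strengths has full support, because each such $T_{jk}$ is a non-constant polynomial. In particular, it holds in (1) for normal $\gamma$ independent of $X$ with any positive definite $G$.

**THEOREM 5.** *Consider $n$ independent subjects from a normal-error mSEM with in-degree at most $d$. Assume $\tau_j\ge1$, $\mathbb EM_j^8\le L$ and $\mathbb E\|\Theta_j\|^4\le L$ for all $j$. Assume that for some $\kappa\in(0,1]$ and every edge $k\to j$, almost surely,*

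$$\inf_{c\in\mathbb R}\mathrm{Var}\{(\Theta_{jk}-c)^2\mid\text{all other edge strengths}\}\ge\kappa.\tag{5}$$

*For $\alpha\in(0,1)$, set $\delta=\kappa L^{-d}$, $h^4=\delta/(4L)$ and $b=\lceil8\log(3p^{d+1}/\alpha)\rceil$. If*

$$n\ge b\,\lceil256L^2h^{-2d}\delta^{-2}\rceil,$$

*then Algorithm 1 returns $A$ with probability at least $1-\alpha$. For fixed $d$, it takes time polynomial in $n$ and $p$.*

Condition (5) allows strong dependence. Suppose the strengths are an arbitrary random vector plus an independent normal vector with covariance $G\succeq\lambda I$, where $\lambda>0$. Each edge then has its own independent $N(0,\lambda)$ component. The law of total variance gives (5) with $\kappa=\min(1,2\lambda^2)$.

### 2.4 Identifiability of the Dependence

The preceding results cannot be obtained by first recovering the law of $\Theta$.

**THEOREM 6.** *Consider normal-error mSEMs with a given graph $A$ and error covariance $E$.*

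*(i) Suppose $A$ has more edges than nodes, and the vector of strengths has a density bounded away from zero on some nonempty open set. Then infinitely many laws of $\Theta$ give the same law of $M$.*

*(ii) Suppose $\Theta$ is normal with a fixed mean $B$. The following holds for all positive definite $G$ outside the zero set of a nonzero polynomial. A normal-error mSEM with normal strengths of covariance $G'$ is equivalent if and only if it has the same $A,B,E$ and*

$$G'_{jk,j'k'}+G'_{jk',j'k}=G_{jk,j'k'}+G_{jk',j'k}\quad\text{for all }j,j',k,k'.\tag{6}$$

*Such a $G$ is therefore identified, among models with normal strengths, if and only if no two nodes have two common parents.*

## 3 EXAMPLES

All errors in this section are standard normal unless stated otherwise.

**A shared modifier.** Let the edges be $1\to2$ and $1\to3$, with $\Theta_{21}=\Theta_{31}\sim N(0,1)$. By (4),

$$\mathbb E(M_3\mid M_1,M_2)=M_2M_1^2/(1+M_1^2),$$

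so both the Markov property and mean independence fail. Consider the independent-effects likelihood of [4] at its population optimum on the true graph. The expected score for a fixed effect on the absent edge $2\to3$ is $\mathbb E\{M_1^2/(1+M_1^2)\}>0$. Adding this false edge therefore increases the expected log-likelihood. Theorem 3 nevertheless identifies the true graph.

**A constant basic edge.** Let $M_1=\varepsilon_1$, $M_2=M_1+\varepsilon_2$ and $M_3=X(M_1+M_2)+\varepsilon_3$, with $X$ standard normal. The first two equations can be replaced by $M_2\sim N(0,2)$ and $M_1=M_2/2+\varepsilon_1'$, where $\varepsilon_1'\sim N(0,1/2)$.

The sums of squared outgoing effects are $1+X^2$ at node 1 and $X^2$ at node 2. They are non-constant and distinct. Hence the heterogeneity assumption in Theorem 1 of [4], as we read it, is not sufficient for identifiability.

**A bounded, non-regular effect.** Let $p=2$, and let $\Theta_{21}$ be a random sign. Then $\mathrm{Var}(M_2\mid\Theta)=2$ and $\mathrm{Var}(M_1\mid M_2,\Theta)=1/2$. By Theorem 2, the edge is reversible. Regularity cannot be omitted from Theorem 3(ii).

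**An exceptional covariance.** Let $z_1,z_2$ be independent standard normal variables, and set

$$M_1=\varepsilon_1,\quad M_2=z_1M_1+\varepsilon_2,\quad M_3=z_2M_1+\varepsilon_3,\quad M_4=\pm(z_1M_3-z_2M_2)+\varepsilon_4.$$

Given the first three nodes, $(z_1,z_2)$ is normal with mean parallel to $(M_2,M_3)$. The term $z_1M_3-z_2M_2$ is thus conditionally centered normal, and the two signs give equivalent models. They violate (6), since $K_{24}=\pm m_1m_3$.

Adding independent normal effects to the edges into node 4 makes $G$ positive definite, so the exceptional set in Theorem 6(ii) is needed. After the intervention $M_3=1$, the two models give $\mathbb E(M_1M_2M_4)=\pm1$. Joint interventional distributions therefore need not be identified.

## 4 DISCUSSION

We have shown that the DAG of an mSEM can be identified without independence or normality of the random effects. The essential assumption is that subjects share their error distributions. If error variances may vary jointly with $\Theta$, every permutation fits a normal-error model, by a Cholesky factorization of each subject's covariance matrix. Our results thus cover hidden effect modifiers, but not hidden variables that also act on the errors.

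The necessity in Theorem 3(ii) is relative to competitors that may have dependent effects. Restricting competitors to independent effects may orient further edges. Theorem 4 gives only a sufficient condition. The constant in Theorem 5 grows exponentially in $d^2$, its tuning uses $L$ and $\kappa$, and we have not evaluated the algorithm numerically.

## SUPPLEMENTARY MATERIAL

### S1 Proof of Lemma 1

The integrand in (3) is bounded and continuous, so $f$ is continuous. If $S$ is ancestral, its equations involve only $M_S$, and

$$f(0,m_{S^c})=\prod_{k\in S}f_k(0)\cdot\mathbb E\prod_{j\notin S}f_j\Big(m_j-\sum_{l\notin S}\Theta_{jl}m_l\Big).$$

These statements use only almost sure acyclicity of $\Theta$.

For the last claim, list $S$ according to an ordering of $A$. Given $\Theta$, the error $\varepsilon_k$ is independent of all earlier nodes. The conditional variance of $M_k$ given the earlier members of $S$ is therefore at least $\tau_k$. The product of these variances is $\det\Sigma_S$. ∎

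### S2 Proof of Theorem 1

Label the common ordering $1,\dots,p$. Fix $j$, and let $S=\{1,\dots,j-1\}$. For $m\in\mathbb R^S$ put

$$g(m;\Theta)=\prod_{k\in S}f_k(m_k-\Theta_km),$$

with rows restricted to $S$. This function is bounded and continuous in $m$, and $g(0;\Theta)=g_0>0$ does not depend on $\Theta$.

The density of $(M_S,M_j)$ is $\mathbb E[g(m;\Theta)f_j(y-\Theta_jm)]$. It is continuous, so the law of $M$ determines it at every point. Its Fourier transform in $y$ is

$$F(m,t)=\varphi_j(t)\,\mathbb E\big[g(m;\Theta)e^{it\Theta_jm}\big].$$

Thus $\varphi_j(t)=F(0,t)/F(0,0)$ is determined. By (A3), there is a sequence $t\to\infty$ on which $\varphi_j(t)\ne0$. Along it, dominated convergence gives, for every $w\in\mathbb R^S$,

$$\frac{F(w/t,t)}{F(0,t)}=\mathbb E\Big[\frac{g(w/t;\Theta)}{g_0}e^{i\Theta_jw}\Big]\longrightarrow\mathbb Ee^{i\Theta_jw}.$$

This determines the law of $\Theta_j$, and hence the parents of $j$.

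For column $k$ of $T$, we use a large-support argument familiar from random coefficient regression [14]. Delete nodes $1,\dots,k-1$ from both models. They remain equivalent, and the total effects of $k$ are unchanged. Now $k$ is a root, so $M=T_{\cdot k}M_k+U$ with $(T_{\cdot k},U)$ independent of $M_k$. The law of $T_{\cdot k}+U/x$ is therefore determined for almost every real $x$. Letting $x\to\infty$ determines the law of $T_{\cdot k}$. ∎

### S3 Proof of Theorem 2

Relabel the nodes so that $\pi=(1,\dots,p)$, and write $v_r=v_r^\pi$.

*(a) implies (b).* Let $\tau'_r$ be the error variances of the competitor. We show by induction that $v_r=\tau_r'$ almost surely. Suppose this holds for all indices below $r$.

In the true model, $(M_1,\dots,M_r)$ has density $\mathbb E\phi_{\Sigma_{\{1,\dots,r\}}}(m)$. The determinant bound in Lemma 1 makes the integrand bounded, so this density is continuous. The same holds for the competitor, and the two densities agree everywhere. Evaluating them at $(0,\dots,0,y)$ gives

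$$\mathbb E\Big[\prod_{l<r}(2\pi v_l)^{-1/2}\,\phi_{v_r}(y)\Big]=\prod_{l<r}(2\pi\tau_l')^{-1/2}\,\phi_{\tau_r'}(y).$$

The products cancel by the induction hypothesis. Taking Fourier transforms gives $\mathbb Ee^{-t^2v_r/2}=e^{-t^2\tau_r'/2}$ for all $t$. Uniqueness of Laplace transforms yields $v_r=\tau_r'$ almost surely.

*(b) implies (c).* Let row $r$ of $\Theta'$ hold the coefficients of the regression of $M_r$ on its predecessors under $N(0,\Sigma)$. Given $(X,\Theta)$, the vector $\varepsilon'=(I-\Theta')M$ is centered normal with the constant covariance $\mathrm{diag}(v_1,\dots,v_p)$. It is therefore independent of $(X,\Theta)$. Hence $M=\Theta'M+\varepsilon'$ is the required model.

*(c) implies (a).* Both models give $M$ the same mixture of normal laws. ∎

### S4 Proof of Theorem 3

For a basic edge $k\to j$ we have $T_{jk}=\Theta_{jk}$. Also, every edge of a longest directed path between two nodes is basic.

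*Part (i).* Let $\pi$ be an ordering of an equivalent normal-error model, and suppose it is not an ordering of $A$. Let $j$ be the first node in $\pi$ with a true parent $l$ that does not precede it. The set $S$ of predecessors of $j$ is then ancestral in $A$.

Let $k\to j$ be the last edge of a longest path from $l$ to $j$. Since $S$ is ancestral and $l\notin S$, we have $k\notin S$. Given $\Theta$, the vectors $M_S$ and $\varepsilon_S$ determine each other. Hence

$$\mathrm{Var}(M_j\mid M_S,\Theta)=\sum_{i\notin S}\tau_iT_{ji}^2\ge\tau_k\Theta_{jk}^2.$$

The right side is unbounded, contradicting Theorem 2. So $\pi$ is a common ordering, and Theorem 1 applies.

*Part (ii).* Every $\theta\in\mathcal L$ is supported on $A$. Thus $T(\theta)=I+\theta+\dots+\theta^{p-1}$ and $\Sigma(\theta)$ are polynomial on $\mathcal L$. Put $T_0=T(\theta_0)$ and

$$U(\theta)=T_0(I-\theta)=I-T_0(\theta-\theta_0).$$

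An affine function is almost surely constant exactly when it is constant on $\mathcal L$. Hence $\pi$ is an ordering of $H$ exactly when every $U(\theta)$ is unit lower triangular in the order $\pi$.

If this holds, $\Sigma(\theta)=U(\theta)^{-1}\Sigma(\theta_0)U(\theta)^{-\top}$ has constant leading principal minors in that order. The $v_r^\pi$ are ratios of successive minors, so they are constant.

Conversely, suppose the $v_r^\pi$ are almost surely constant. By regularity, the leading principal minors are constant on all of $\mathcal L$. Let $C(\theta)$ be the lower Cholesky factor of $\Sigma(\theta)$ in the order $\pi$. Its entries are minors of $\Sigma(\theta)$ divided by square roots of products of leading principal minors. So $C$ is polynomial with constant diagonal, and $C^{-1}$ is polynomial too.

The matrix $Q=C^{-1}TE^{1/2}$ satisfies $QQ^\top=I$. Its entries are bounded polynomials on an affine space, so $Q$ is constant. It follows that

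$$U(\theta)=T(\theta_0)T(\theta)^{-1}=C(\theta_0)C(\theta)^{-1},$$

which is unit lower triangular. This proves the description of the orderings.

Each edge of $H$ runs from an ancestor to a descendant in $A$. For a basic edge, $\{T_0(\theta-\theta_0)\}_{jk}=(\theta-\theta_0)_{jk}$. If no basic edge is constant, $H$ therefore contains them all and has the same orderings as $A$. Theorem 1 then gives uniqueness.

If a basic edge $k\to j$ is constant, it is absent from $H$. A longer path from $k$ to $j$ in $H$ would give a longer path in $A$, so there is none. Some ordering of $H$ therefore puts $j$ before $k$. The corresponding equivalent model lacks the edge $k\to j$.

*Part (iii).* Every subject in the competitor has a root, so $P(\Theta_j'=0)>0$ for some $j$. Then $\Sigma'_{jj}$ has an atom at $\tau_j'$. The identity $\mathbb Ee^{itM_j}=\mathbb Ee^{-t^2\Sigma_{jj}/2}$ shows that $\Sigma_{jj}$ and $\Sigma'_{jj}$ have the same law. By regularity, the polynomial $\Sigma_{jj}(\theta)$ equals $\tau'_j$ on all of $\mathcal L$.

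If $j$ had a true parent, it would have a basic edge $k\to j$. Then $\Sigma_{jj}(\theta)\ge\tau_k\theta_{jk}^2$ would be unbounded on $\mathcal L$. So $j$ is a true root.

Furthermore, $\Sigma'_{jj}=\tau_j'$ almost surely, which forces $T'_{jk}=0$ for all $k\neq j$. Hence $\Theta_j'=0$ almost surely, and we may delete $j$ from both models by Section S1. Regularity is preserved under projection, and basic edges of the reduced graph are basic in $A$. Induction yields a common ordering, and Theorem 1 applies. ∎

### S5 Proof of Theorem 4

Let $j$ be a root of the competitor. Suppose it is not a true root, and choose a true root $k$ among its ancestors. The pair $(M_k,M_j)$ has the following two representations in distribution:

$$M_j=RM_k+U,\quad (R,U)\perp M_k;\qquad M_k=R'M_j+U',\quad (R',U')\perp M_j.$$

Here $R=T_{jk}$ is unbounded and $M_k=\varepsilon_k$.

Suppose $R'=0$ almost surely. Then $M_j$ and $M_k$ are independent, so $Rx+U$ has the same law for almost every $x$. Dividing by $x\to\infty$ gives $R=0$, a contradiction.

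We can therefore choose $a,u',u>0$ such that

$$c'=P(|R'|\ge a,\ |U'|\le u')>0,\qquad c=P(|R|\ge8/a,\ |U|\le u)>0.$$

For $t\ge t_0=\max(u'/2,\,au/4)$, the two independence relations give

$$P(|M_k|>2t)\ge c'\,P(|M_j|>4t/a)\ge cc'\,P(|M_k|>t).$$

Iterating, for all positive integers $r$ and $s$,

$$\mathbb E|\varepsilon_k|^r\ge t_0^r\,(2^rcc')^s\,P(|\varepsilon_k|>t_0).$$

The last probability is positive by (A3). Choose $r$ with $2^rcc'>1$ and let $s\to\infty$. This contradicts finiteness of the moments, so $j$ is a root of both models.

Deleting a root changes neither ancestry nor total effects among the other nodes. Lemma 1 and induction give a common ordering. ∎

### S6 Proof of Theorem 5

Since $\tau_j\ge1$, we have $L\ge105$. Hence $1+L^{1/4}\le L^{1/3}$, and $h,\delta\le1$.

*Step 1: a formula for $\Delta$.* Let $S$ have size $s\le d$ and exclude $j$. Put $Y=M_S+hZ$, with $Z$ an independent standard normal vector, and define

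$$\omega=\det(\Sigma_S+h^2I)^{-1/2},\qquad v=\mathrm{Var}(M_j\mid Y,\Theta).$$

Lemma 1 gives $\omega\le1$. The density of $Y$ at zero is $(2\pi h^2)^{-s/2}e^{-\|M_S\|^2/(2h^2)}$ given $(M,\Theta)$, and $(2\pi)^{-s/2}\omega$ given $\Theta$. Given $\Theta$ and $Y=0$, the node $M_j$ is $N(0,v)$. Bayes' formula yields

$$\mu_0=\mathbb E\omega,\qquad \mu_2=\mathbb E(\omega v),\qquad \mu_4=3\,\mathbb E(\omega v^2).$$

Therefore

$$\Delta(j,S)=\mathbb E\omega\cdot\min_{c}\mathbb E\{\omega(v-c)^2\}.\tag{7}$$

*Step 2: separation.* Suppose $S$ also contains no descendant of $j$. Restricting $\Theta_j$ to the parents, we have

$$v=\tau_j+\Theta_jW\Theta_j^\top,\qquad W=\mathrm{Cov}(M_{\mathrm{pa}(j)}\mid Y,\Theta).$$

As functions of $\Theta$, neither $W$ nor $\omega$ involves row $j$.

If $\mathrm{pa}(j)\subseteq S$, predicting $M_j$ by $\Theta_jY_{\mathrm{pa}(j)}$ shows that $0\le v-\tau_j\le h^2\|\Theta_j\|^2$. Taking $c=\tau_j$ in (7) gives $\Delta\le h^4L=\delta/4$.

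Otherwise, take $k\in\mathrm{pa}(j)\setminus S$. By the Schur complement formula and Lemma 1,

$$W_{kk}=\omega^2\det\mathrm{Cov}\{(Y,M_k)\mid\Theta\}\ge\omega^2\det\Sigma_{S\cup\{k\}}\ge\omega^2.$$

Write $v=W_{kk}(\Theta_{jk}-c_1)^2+c_2$, where $c_1,c_2$ depend only on the other strengths. Conditioning on those strengths and using (5) gives $\mathbb E\{\omega(v-c)^2\}\ge\kappa\,\mathbb E\omega^5$ for every $c$.

For $s\ge1$ and $r>0$, the arithmetic-geometric mean inequality and Jensen's inequality give

$$\mathbb E\omega^r\ge\{\mathbb E\,\mathrm{tr}(\Sigma_S+h^2I)/s\}^{-rs/2}\ge(1+L^{1/4})^{-rs/2}\ge L^{-rd/6}.$$

The final bound also holds for $s=0$, where $\omega=1$. By (7), $\Delta\ge\kappa L^{-d}=\delta$.

*Step 3: sampling error.* Put $\eta=\delta/(8\sqrt L)$. Each summand in the estimate of $\mu_r$, for $r=0,2,4$, has variance at most $Lh^{-2d}$. By Chebyshev's inequality, a block mean errs by more than $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b/8}$.

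There are at most $3p^{d+1}$ estimates, so with probability at least $1-\alpha$ all are within $\eta$ of their targets. Since $\omega\le1$ and $v\le\Sigma_{jj}$, we have $\mu_0\le1$, $\mu_2\le L^{1/4}$ and $\mu_4\le\sqrt L$. On this event,

$$|\widehat\Delta-\Delta|\le\eta\{(\sqrt L+2)/3+2L^{1/4}+1\}<2\eta\sqrt L=\delta/4.$$

*Step 4: the search.* Suppose $V$ is ancestral, as it is initially. It then contains no descendant of any $j\notin V$. By Steps 2 and 3, a pair $(j,S)$ passes the threshold exactly when $\mathrm{pa}(j)\subseteq S$. Such a pair exists while any node remains, and one of smallest size has $S=\mathrm{pa}(j)$. Adding $j$ keeps $V$ ancestral, so induction proves correctness.

The algorithm computes at most $p^{d+1}$ statistics and scans them at most $p$ times, which gives the running time. ∎

### S7 Proof of Theorem 6

*Part (i).* We use a dimension count in the style of [17]. Let $e>p$ be the number of edges, and put $q(\theta,m)=\phi_E\{(I-\theta)m\}$ for $\theta\in\mathbb R^e$.

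Consider differential operators $D$ in $\theta$ of order at most $N$, whose coefficients are polynomials in $\theta$ of degree at most $N$. They form a space of dimension $\binom{N+e}{e}^2$, which grows as $N^{2e}$. The ratio $Dq/q$ is a polynomial in $(\theta,m)$ of degree at most $4N$. These polynomials form a space of dimension $O(N^{e+p})$. For large $N$, some $D\ne0$ therefore satisfies $Dq=0$ identically.

Let $D^*$ be its formal adjoint. Choose a smooth $\psi$, compactly supported in the given open set, with $u=D^*\psi\not\equiv0$. Integration by parts gives $\int u(\theta)q(\theta,m)\,d\theta=0$ for every $m$. Integrating over $m$ gives $\int u=0$. Adding any sufficiently small multiple of $u$ to the density of the strengths produces a density with the same law of $M$.

*Part (ii).* Condition (6) says that $K'=K$, so sufficiency follows from (4).

For necessity, Theorems 3(i) and 1 show that $A$, $B$, $E$ and the diagonal entries $K_{jj}$ agree. Rescale the nodes so that $E=I$, and label them in an ordering of $A$. Suppose inductively that $K'=K$ on the block $S=\{1,\dots,j-1\}$.

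The entries of $K$ indexed by $S\cup\{j\}$ depend only on $m=m_S$. By (4), the law of $M_j$ given $M_S=m$ is normal with mean

$$B_jm+K_{jS}(m)\{I+K_{SS}(m)\}^{-1}r(m),\qquad r(m)=(I-B_{SS})m.$$

Thus $w=K_{jS}-K'_{jS}$ satisfies $w(I+K_{SS})^{-1}r=0$. Replacing $m$ by $tm$ and expanding in $t$ gives $wK_{SS}^{\,l}r=0$ for all $l\ge0$.

Entries of $K$ and $w$ indexed by a root vanish, so we may restrict to the set $J$ of non-roots in $S$. If $J$ is empty, then $w=0$. Otherwise, $w=0$ provided that

$$\det\big[r_J,\ K_{JJ}r_J,\ \dots,\ K_{JJ}^{|J|-1}r_J\big]$$

is a nonzero polynomial in $m$.

For diagonal $G$ with distinct positive entries, this determinant is the nonzero Vandermonde product $\prod_{l\in J}r_l\prod_{l<l'}(K_{l'l'}-K_{ll})$, with $l,l'\in J$. So one of its coefficients is a nonzero polynomial in $G$. Outside the zero set of the product of these polynomials over $j$, the induction gives $K'=K$.

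Finally, (6) says that for each $j,j'$ the matrix $\{(G-G')_{jk,j'k'}\}_{k,k'}$ is antisymmetric. For $j=j'$ it is also symmetric, and so vanishes. For $j\ne j'$ it is supported on $\mathrm{pa}(j)\times\mathrm{pa}(j')$, so it can be nonzero exactly when $j$ and $j'$ have two common parents. Small perturbations of this form preserve positive definiteness. ∎
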